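\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[small]{caption}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{clm}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem*{committee}{Committee Theorem}

\begin{document}
\title{Approximate Equilibria in Spatial Competition with Prices:\\ A Doubly Logarithmic Bound under Free Entry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study Hotelling's model with prices. Merchants simultaneously choose a location and a price, and each consumer buys at most one unit, from the merchant who leaves her the largest surplus. Undercutting destroys pure equilibria even in the simplest markets. We therefore look for (multiplicative) $\alpha$-equilibria: pure profiles in which no deviation multiplies a merchant's payoff by more than $\alpha$.

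Our main result is that, when entry is free, every such market is close to an equilibrium. For any finite set $X$ of locations and any distribution of bounded consumer values, there is an $O(\log\log\min\{N,|X|\})$-equilibrium. Here $N$ is the ratio of the size of the market to the payoff from staying out. No geometry, independence or log-concavity is assumed, and the bound $O(\log\log N)$ extends to all compact metric spaces with continuous transport costs. The factor cannot be below $2$ in general, and we do not settle whether it can be made constant.

We also give two results for a fixed number $m\ge2$ of merchants. In $\mathbb R^d$ with linear transport costs, the factor can be bounded in terms of $d$ alone. If instead values are arbitrary and each merchant is tied to its own location, the factor can be $\Omega(m^{1/4})$.
\end{abstract}

\section{Introduction}

A firm that enters a market has to decide what to sell, or where, and how much to charge. Hotelling~\cite{Hotelling} modelled the two decisions with merchants on a line, and his model underlies the theory of product differentiation. Its best known weakness is that it often has no pure equilibrium. When location and price are chosen together, a merchant can copy a successful rival and charge slightly less. Existence results for price competition accordingly rely on special geometry or special distributions of consumers, or else they change the solution concept.

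Bhaskar and Pyne~\cite{BP24} proposed to measure this kind of instability. For the version of the model without prices, on the line, they gave nearly tight additive bounds on the distance to equilibrium over all distributions. They asked for multiplicative bounds, for models in which demand is elastic, and for bounds that allow competitors to share a location. We take up these three questions in the model \emph{with} prices, and in arbitrary spaces. Our question is \emph{how unstable a market can be when nothing is assumed about its consumers}.

The multiplicative notion is the informative one here. When there are many merchants, each earns little, and an additive guarantee may be satisfied by a profile in which everyone charges zero. A multiplicative guarantee requires every active merchant to earn an amount comparable to the best opportunity left in the market. Removing opportunities calls for many merchants and low prices, while keeping each merchant profitable calls for the opposite. We show that under free entry the two requirements can always be reconciled, up to a doubly logarithmic factor.

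\subsection{Related Work}

The work closest to ours in its question is that of Bhaskar and Pyne~\cite{BP24}. For $m$ candidates on the line they place the worst-case additive approximation between $1/(m+3)$ and $1/(m+1)$. In later work they study the computation of equilibria~\cite{BP24b}. Fournier~\cite{Fournier} obtains additive and multiplicative approximate equilibria on networks, for sufficiently regular densities and sufficiently many players. Feldotto et al.~\cite{Feldotto} study approximate equilibria under congestion. None of these models has prices.

With prices, d'Aspremont, Gabszewicz and Thisse~\cite{DGT} showed that Hotelling's pricing game has no pure equilibrium when the merchants are close but apart. Osborne and Pitchik~\cite{OP} turned to mixed strategies. Novshek~\cite{Novshek} treats simultaneous choice of location and price by changing what merchants expect to gain from undercutting. Salop~\cite{Salop} studies free entry on a uniform circle. Caplin and Nalebuff~\cite{CN} prove that pure price equilibria exist under concavity assumptions on the distribution of consumers. Without such assumptions they may not exist~\cite{BLN,BNP}. We are not aware of an earlier multiplicative guarantee for location and price competition that holds for all distributions.

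Our proof constructs a set of offers that are all profitable and that leave little room for entry. This is an approximate form of the sustainable configurations of Baumol, Panzar and Willig~\cite{BPW}. Fish, Gonczarowski and Hart~\cite{FGH} study the analogous object without prices, which they call a stable menu, and we borrow their term. They leave a gap between a constant and a bound linear in the number of goods; see also~\cite{Fish}. Hansen and Telelis~\cite{HT} obtain approximate strong equilibria in a different facility location game, whose players are consumers who share opening costs.

We use one external result, the existence of approximately stable committees due to Jiang, Munagala and Wang~\cite{JMW}. The way we merge classes of consumers in Section~\ref{sec:free} adapts the logarithmic method of Bentley and Saxe~\cite{BS}. The greedy selection in Section~\ref{sec:fixed} is modelled on that of Mettu and Plaxton~\cite{MP}.

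\subsection{Our Contribution}

We first consider free entry. Any merchant may stay out of the market and receive a fallback payoff $F$. We normalise the mass of consumers and the upper bound on their values to $1$, and write $N=1/F$. For every finite set $X$ of locations and every distribution of values, we show that there is an $O(\log\log\min\{N,|X|\})$-equilibrium (Theorem~\ref{thm:main}). In it, the merchants who stay out are playing exact best responses.

Values may be correlated arbitrarily across locations. The theorem therefore covers networks, product spaces of any dimension, and differences in quality. It extends to compact metric spaces with continuous transport costs, and, for finitely many locations, to unbounded values of finite mean, as in mixed logit demand (Corollary~\ref{cor:ext}). The natural argument, which uses consumer surplus as a potential, gives only $O(\log N)$. The exponential improvement comes from a potential that measures small losses to consumers in money, and large losses by the number of consumers who suffer them.

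We next fix the number $m\ge2$ of merchants and remove the fallback. In $\mathbb R^d$ with linear transport costs, and in particular on Hotelling's line, we obtain a factor that depends on neither $m$ nor the distribution (Theorem~\ref{thm:euclid}).

Lastly, we show that the freedom to choose a location is essential to the main theorem. When each of $m$ merchants is tied to its own location, there are markets with no $o(m^{1/4})$-equilibrium, even if merchants may stay out (Theorem~\ref{thm:tied}).

\begin{table}[h]
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
\hline
Merchants & Market & Worst-case factor\\ \hline
free entry & any values, finite $X$ & between $2$ and $O(\log\log\min\{N,|X|\})$\\ \hline
free entry & compact metric, continuous costs & $O(\log\log N)$\\ \hline
exactly $m\ge2$ & $\mathbb R^d$, linear costs & at most a function of $d$\\ \hline
$m$, tied to locations & any values & $\Omega(m^{1/4})$\\ \hline
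\end{tabular}
\caption{The multiplicative approximation achievable when merchants set prices.}
\end{table}

\section{Preliminaries and Notation}

Consumers form a probability space $(\Omega,\mu)$, and $X$ is a set of locations. Consumer $\omega$ has a value $v_\omega(x)\le1$ for one unit bought at $x$. Values are measurable in $\omega$ and may be negative. In the spatial case, $v_\omega(x)$ is a reservation value minus the cost of travelling to $x$. A constant unit cost of production at $x$ can be subtracted from the values, so we take it to be zero.

An \emph{offer} is a pair $(x,p)$ with $x\in X$ and $p\ge0$. Merchants move simultaneously, and each active merchant makes one offer. A consumer buys from a merchant who maximises her surplus $v_\omega(x)-p$, provided this surplus is nonnegative. Otherwise she abstains. Tied merchants share her demand equally. An active merchant's payoff is its price times its demand.

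Under \emph{free entry} there is an unlimited pool of merchants, and a merchant who stays out receives $F=1/N\in(0,1)$.

\begin{definition}[$\alpha$-equilibrium]
For $\alpha\ge1$, a pure strategy profile is an $\alpha$-equilibrium if no merchant has a unilateral deviation whose payoff exceeds $\alpha$ times its current payoff.
\end{definition}

A \emph{menu} is a finite set $S$ of offers. It gives consumer $\omega$ the surplus
\[
u_S(\omega)=\max\bigl(\{0\}\cup\{v_\omega(x)-p:(x,p)\in S\}\bigr).
\]
The \emph{customers} of an offer $o=(x,p)\in S$ are the consumers who strictly prefer it to every other option:
\[
C_S(o)=\{\omega: v_\omega(x)-p>u_{S\setminus\{o\}}(\omega)\}.
\]
We omit $\omega$ from the notation when no confusion can result.

\begin{definition}[Stable menu]
For $0<\tau\le F$, a menu $S$ is $(\tau,F)$-stable if
\begin{enumerate}
\item[(S1)] $p\,\mu(C_S(o))\ge\tau$ for every $o=(x,p)\in S$, and
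\item[(S2)] $p\,\mu\{v(x)-p\ge u_S\}\le F$ for every $x\in X$ and $p\ge0$.
\end{enumerate}
\end{definition}

We use the following form of the result of Jiang, Munagala and Wang.

\begin{committee}[{\cite[Theorem 1]{JMW}}]
Let $X$ be finite, let $U\subseteq\Omega$ be measurable, and let $s\ge1$ be an integer. There is a nonempty $Y\subseteq X$ with $|Y|\le s$ such that, for every $x\in X$,
\[
\mu\Bigl\{\omega\in U: v_\omega(x)>\max_{y\in Y}v_\omega(y)\Bigr\}\le\frac{32\,\mu(U)}{s}.
\]
\end{committee}

This is their theorem for unit weights and deviations to a single candidate, with committees compared by their best member. They state it for finitely many voters. To obtain the form above, break ties to give each consumer one of the finitely many rankings of $X$, and approximate the proportions of these rankings in $U$ by rationals. One committee serves infinitely many of the approximations, and hence serves their limit. A better constant is known~\cite{SNL}, but we do not need it.

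\section{Approximate Equilibria with Free Entry}\label{sec:free}

We begin by noting that approximation is unavoidable. Suppose there is one location, every consumer values it at $1$, and $F\le1/4$. Let $\alpha<2$.
\begin{itemize}
\item If nobody is active, an entrant earns $1>\alpha F$.
\item A single active merchant must charge a price in $[1/\alpha,1]$. An entrant who undercuts it earns more than $1/2>\alpha F$.
\item Two or more active merchants must each earn at least $F/\alpha$, so they charge the same positive price. By undercutting slightly, any of them multiplies its payoff by more than $\alpha$.
\end{itemize}
Thus this market has no $\alpha$-equilibrium. Our main theorem shows that no market is much worse.

\begin{theorem}\label{thm:main}
Consider a market with free entry, a finite set $X$ of locations, any distribution of values bounded above by $1$, and fallback payoff $F=1/N\in(0,1)$. Let
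\[
n=\min\{N,|X|\},\qquad L=\lceil\log_2n\rceil+1,\qquad \kappa=\lceil\log_2(264L^2)\rceil .
\]
Then there is an $\alpha$-equilibrium with $\alpha=96\kappa$, which is $O(\log\log n)$ as $n$ grows. At most $\alpha N$ merchants are active in it, and all others are playing exact best responses.
\end{theorem}

The proof rests on four claims. The first reduces the theorem to finding a stable menu. The other three analyse a process that finds one.

\begin{clm}\label{clm:twins}
Let $S$ be $(\tau,F)$-stable. Assign two merchants to each offer of $S$, and let the rest stay out. This profile is a $(2F/\tau)$-equilibrium with at most $2/\tau$ active merchants, in which staying out is a best response.
\end{clm}

\begin{proof}
By (S1), each active merchant earns at least $\tau/2$. When one merchant deviates, every offer of $S$ is still made by somebody else. A deviator who offers $(x,p)$ therefore sells only to consumers with $v(x)-p\ge u_S$, and earns at most $F$ by (S2). Leaving the market also gives $F$. Finally, the sets $C_S(o)$ are disjoint and no consumer pays more than $1$, so $|S|\le1/\tau$.
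\end{proof}

We describe the idea before giving the details. The process repairs violations one at a time. If an entrant could earn more than $F$, we add its offer at about half the price, and consumer surplus rises by $\Omega(F)$. If an offer earns less than $\tau$, we double its price, and consumer surplus falls by at most $\tau$. An offer can be doubled about $\log N$ times before it disappears. So this process ends when $\tau$ is of order $F/\log N$.

To do better, consider entrants at a price near $p$. A failing offer with a price above $Kp$ has customers of mass at most $\tau/(Kp)$. They may lose much surplus, but from the entrants' point of view they are few. We stop counting their losses in money, and protect them in batches using the Committee Theorem. This wastes a factor $O(L^2)$, which we can afford if $K$ is of order $L^2$. In effect, only $O(\log K)$ doublings remain to be paid for. Since entrants appear at all prices, we keep one such account for each scale of prices.

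\paragraph*{Scales and certificates.}
Set $K=2^\kappa$ and $\tau=F/(48\kappa)$. Note that $\kappa\ge9$ and $K\ge264L^2$. Let
\[
J=\{j\in\mathbb Z: F/(4K)<K^j\le K\}.
\]
The \emph{scales} are the numbers $\lambda=K^j$ with $j\in J$. For a scale $\lambda$, let $\delta_\lambda=33LF/\lambda$.

A \emph{certificate} at scale $\lambda$ consists of two measurable functions: a bounded \emph{ceiling} $h:\Omega\to\mathbb R$ and a \emph{class} $c:\Omega\to\{0,1,\dots,L\}$. They must satisfy
\begin{equation}\label{eq:cert}
\mu\{c=i,\ v(x)>h\}\le\delta_\lambda\qquad\text{for all }x\in X\text{ and }i\in\{1,\dots,L\}.
\end{equation}
Nothing is required of class $0$, and the condition does not involve the menu. The \emph{cost} of the certificate for a menu $S$ is
\begin{equation}\label{eq:cost}
\Psi=\int(h-u_S)^+\,d\mu+\lambda\int\Bigl(1-\frac cL\Bigr)d\mu .
\end{equation}
Adding offers to $S$ never increases this cost.

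\paragraph*{The process.}
We maintain a menu $S$ whose prices are powers of two in $(F/4,1]$, together with one certificate for each scale. Initially $S$ is empty, and every certificate has $h\equiv1$ and $c\equiv L$. While $S$ is not $(\tau,F)$-stable, we apply one of the following steps.

\medskip\noindent\textbf{Step A: an offer $o=(x,p)\in S$ violates (S1).} Let $C=C_S(o)$. Remove $o$, and add $(x,2p)$ if $2p\le1$. At every scale $\lambda<p$, lower the ceiling by $p$ on $C$ and move $C$ to class $0$. Leave the other certificates unchanged.

\medskip\noindent\textbf{Step B: an offer $(x,p)$ violates (S2).} Then $F<p\le1$. Let $q$ be the power of two in $(p/4,p/2]$, and let $j$ satisfy $K^j\le q<K^{j+1}$. Then $j\le-1$, and both $j$ and $j+2$ belong to $J$. Let $(h,c)$ be the certificate at scale $\lambda=K^{j+2}$, and write $\delta=\delta_\lambda$ and $U_i=\{c\le i\}$. Choose a set $Y\subseteq X$ by the first rule that applies.
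\begin{enumerate}
\item[(B1)] If $\mu(U_0)\le\delta$, let $Y=\{x\}$.
\item[(B2)] If $\mu(U_i)\le2\mu(U_{i-1})$ for some $i\in\{1,\dots,L-1\}$, let $U=U_i$. Take $Y$ from the Committee Theorem, applied to $U$ with $s=\lceil32\mu(U)/\delta\rceil$. Move all of $U$ to class $i$.
\item[(B3)] Otherwise let $U=U_{L-1}$ and $Y=X$. Move all of $U$ to class $L$.
\end{enumerate}
In cases (B2) and (B3), also replace $h$ on $U$ by $\max\{h,\max_{y\in Y}v(y)\}$. In all three cases, add the offers $(y,q)$, $y\in Y$, to $S$.

\begin{clm}\label{clm:A}
Step A preserves~\eqref{eq:cert}. It increases the cost at each scale $\lambda$ by at most $\tau\min\{1,\lambda/p\}$.
\end{clm}

\begin{proof}
A ceiling is lowered only for consumers who move to class $0$, and the other classes only shrink. Hence~\eqref{eq:cert} is preserved.

Outside $C$ the surplus does not change. On $C$ it was $v(x)-p$, and it is now at least $v(x)-2p$. This also holds if $2p>1$, since then $v(x)-2p<0$. So the surplus falls by at most $p$, on a set of mass less than $\tau/p$.

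If $\lambda\ge p$, the first term of~\eqref{eq:cost} rises by at most $\tau$, and the second is unchanged. If $\lambda<p$, the ceiling falls at least as much as the surplus, so the first term does not rise. The second rises by at most $\lambda\mu(C)\le\tau\lambda/p$.
\end{proof}

\begin{clm}\label{clm:B}
Step B preserves~\eqref{eq:cert}. It decreases the cost at scale $\lambda=K^{j+2}$ by at least $F|Y|/4$, and does not increase the cost at any other scale.
\end{clm}

\begin{proof}
The other certificates do not change and the menu only grows, so we need only consider scale $\lambda$. Write $u$ and $u'$ for the surplus before and after the step. Since $q$ and $K^{j+1}$ are powers of two, $q\le K^{j+1}/2$. Hence $\lambda\ge2Kq>Kp/2$, and $K\ge264L^2$ gives
\begin{equation}\label{eq:slack}
\delta=\frac{33LF}{\lambda}<\frac{F}{4Lp}\qquad\text{and}\qquad q\le\frac{\lambda}{4L}.
\end{equation}

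\emph{Case (B1).} The certificate is unchanged. Summing~\eqref{eq:cert} over the classes $1,\dots,L$ and adding class $0$, we get
\[
\mu\{v(x)>h\}\le(L+1)\delta<\frac{F}{2p}.
\]
Since $(x,p)$ violates (S2), the set $\{v(x)-p\ge u\}$ has mass greater than $F/p$. Thus $u+p\le v(x)\le h$ on a set of mass at least $F/(2p)$. On this set, $u'=v(x)-q$ lies between $u+p/2$ and $h$. The first term of~\eqref{eq:cost} therefore falls by at least $(p/2)\cdot F/(2p)=F/4$.

\emph{Cases (B2) and (B3).} Here $\mu(U)\ge\mu(U_0)>\delta$. We first check that~\eqref{eq:cert} is preserved and that
\begin{equation}\label{eq:size}
|Y|\le 33\,\mu(U)/\delta .
\end{equation}

In case (B2), inequality~\eqref{eq:size} follows from $|Y|\le s$ and $\mu(U)>\delta$. The new class $i$ is exactly $U$. By the choice of $Y$, any location exceeds the new ceiling on a subset of $U$ of mass at most $32\mu(U)/s\le\delta$. The classes below $i$ are now empty, and those above $i$ are unchanged.

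In case (B3), no location exceeds the new ceiling anywhere on $U$. So adding $U$ to class $L$ preserves~\eqref{eq:cert}. Since neither earlier rule applies,
\[
1\ge\mu(U)>2^{L-1}\delta\ge n\delta .
\]
Consumers enter class $0$ only in Step A, and only when a price, which is at most $1$, exceeds $\lambda$. Class $0$ is nonempty, so $\lambda<1$ and $\delta>F=1/N$. The last display then gives $n<N$. Hence $|Y|=|X|=n<\mu(U)/\delta$, which implies~\eqref{eq:size}.

We now bound the cost in both cases. No consumer's class decreases, and the class increases on at least half of the mass of $U$. So the second term of~\eqref{eq:cost} falls by at least $\lambda\mu(U)/(2L)$. Wherever the ceiling has risen, it equals $v(y)$ for some $y\in Y$, while $u'\ge v(y)-q$. So the first term rises by at most $q\mu(U)$. By~\eqref{eq:slack} and~\eqref{eq:size}, the net decrease is at least
\[
\frac{\lambda\mu(U)}{4L}\ \ge\ \frac{\lambda\delta|Y|}{4\cdot33L}\ =\ \frac{F|Y|}{4}.\qedhere
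\]
\end{proof}

\paragraph*{The potential.}
Each offer will carry a deposit that pays for all of its future doublings. For $a>0$, let
\[
\ell(a)=\sum_{t\ge0}\min\{1,a2^{-t}\}.
\]
This function is increasing and satisfies $\ell(a)-\ell(a/2)=\min\{1,a\}$. Moreover $\ell(a)=2a$ for $a\le1$, and $\ell(2^b)=b+2$ for integers $b\ge0$. Let $\Psi_i$ be the cost of the certificate at scale $K^i$, and define
\[
\Phi=\sum_{i\in J}2^{-i}\Bigl(\Psi_i+\tau\sum_{(x,p)\in S}\ell(K^i/p)\Bigr)\ \ge\ 0 .
\]

\begin{clm}\label{clm:potential}
Step A does not increase $\Phi$. Step B decreases $\Phi$ by at least $F|Y|/108$.
\end{clm}

\begin{proof}
In Step A, the deposits at scale $\lambda$ fall by at least
\[
\tau\bigl(\ell(\lambda/p)-\ell(\lambda/(2p))\bigr)=\tau\min\{1,\lambda/p\}.
\]
By Claim~\ref{clm:A}, this covers the increase in cost at that scale.

In Step B, each new offer has price $q\ge K^j$. Its deposits add to $\Phi$ at most
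\begin{align*}
\tau\sum_{i\in\mathbb Z}2^{-i}\ell(K^{i-j})
&=\tau2^{-j}\Bigl(\sum_{t\ge0}2^{-t}(t\kappa+2)+\sum_{t\ge1}2^t\cdot2K^{-t}\Bigr)\\
&=\tau2^{-j}\Bigl(2\kappa+4+\frac4{K-2}\Bigr)\ \le\ \tau2^{-j}(2\kappa+5).
\end{align*}
By Claim~\ref{clm:B}, the weighted costs fall by at least $2^{-j-2}F|Y|/4=3\kappa\tau2^{-j}|Y|$. Since $\kappa\ge9$ and $j\le-1$, the net decrease is at least
\[
(\kappa-5)\tau|Y|\ \ge\ \tfrac49\kappa\tau|Y|\ =\ F|Y|/108.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Every $i\in J$ satisfies $K^{-i}<4KN$, and so $2^{-i}<2(4N)^{1/\kappa}\le8N$. Initially each $\Psi_i$ equals $1$, and hence $\Phi\le16N$. By Claim~\ref{clm:potential}, the sizes $|Y|\ge1$ sum to $O(N^2)$ over all applications of Step B. An offer added in Step B goes through Step A at most $\log_2N+3$ times before it leaves the menu. The process therefore stops, after $O(N^2\log(2N))$ steps.

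The final menu is $(\tau,F)$-stable. Claim~\ref{clm:twins} now gives the theorem, with $\alpha=2F/\tau=96\kappa$.
\end{proof}

Either of the two finiteness assumptions in the theorem can be relaxed, at the cost of a constant factor.

\begin{corollary}\label{cor:ext}
Consider a market with free entry and fallback payoff $F=1/N\in(0,1)$.
\begin{enumerate}
\item[(a)] Let $(X,d)$ be a compact metric space. Suppose $v_\omega(x)=w_\omega-T(d(z_\omega,x))$, where $z_\omega\in X$, $w_\omega\le1$, and $T\ge0$ is continuous. Then there is an $O(\log\log N)$-equilibrium.
\item[(b)] Let $X$ be finite, and allow unbounded values with $\int\max_x v(x)^+\,d\mu<\infty$. Then there is an $O(\log\log|X|)$-equilibrium.
\end{enumerate}
The implied constants are absolute.
\end{corollary}

\begin{proof}
(a) By uniform continuity, there is a finite $X'\subseteq X$ such that each $x\in X$ has an $x'\in X'$ with $v(x')\ge v(x)-F/2$ for all consumers. Run the process on $X'$ with $F/2$ in place of $F$, and let $S$ be the resulting menu. Take any offer $(x,p)$, and let $A=\{v(x)-p\ge u_S\}$. If $p\le F/2$, then $p\mu(A)\le F$. Otherwise (S2) for the offer $(x',p-F/2)$ gives $(p-F/2)\mu(A)\le F/2$, and again $p\mu(A)\le F$. Thus $S$ satisfies (S2) on all of $X$, and Claim~\ref{clm:twins} applies.

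(b) Let $M=\max_xv(x)^+$, and choose $V>1$ with $\int_{M>V}M\,d\mu\le F/2$. Replace the values of consumers with $M>V$ by $-1$. Measure money in units of $V$, and run the process with half the fallback payoff. Restoring the original values only enlarges the sets of customers. It adds at most $F/2$ to the left side of (S2), since no consumer pays more than $M$. The equilibrium argument of Claim~\ref{clm:twins} does not use the bound on values, so it completes the proof.
\end{proof}

\section{Approximate Equilibria for $m$ Merchants}\label{sec:fixed}

In Theorem~\ref{thm:main} the market determines how many merchants are active. We now prescribe this number and allow no fallback. In Euclidean space, geometry takes the place of the potential.

\begin{theorem}\label{thm:euclid}
For each dimension $d$ there is a constant $\alpha_d$ with the following property. Let $X=\mathbb R^d$ and $v_\omega(x)=w_\omega-\|z_\omega-x\|$, where $(z,w)$ has any distribution on $\mathbb R^d\times[0,1]$. Then for every $m\ge2$, the game with exactly $m$ active merchants has an $\alpha_d$-equilibrium.
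\end{theorem}

\begin{proof}
Let $k=\lfloor m/2\rfloor$. Suppose first that the positions of consumers with $w>0$ are supported on at most $k$ points. Let all merchants charge zero, with at least two at each of these points. No offer at a positive price then has any demand, so this is an exact equilibrium. From now on, assume that the support has more than $k$ points.

\emph{Choosing a threshold.} For a half-open dyadic cube $I$ with centre $x_I$ and diameter $\rho_I$, define its weight as
\[
W(I)=\rho_I\,\mu\{z\in I,\ w\ge3\rho_I\}.
\]
Let $B_I$ be the closed ball of radius $3\rho_I$ around $x_I$. A cube of weight at least $\epsilon>0$ has $\epsilon\le\rho_I\le1/3$ and contains mass at least $\epsilon$, so there are finitely many such cubes. We can therefore list the cubes of positive weight as $I_1,I_2,\dots$ in nonincreasing order of weight.

Let $\pi_t$ be the largest number of pairwise disjoint balls among $B_{I_1},\dots,B_{I_t}$. Then $\pi_1=1$ and $\pi_t\le\pi_{t+1}\le\pi_t+1$. Every point of the support has arbitrarily small cubes of positive weight arbitrarily close to it, so $\pi_t\ge k$ for large $t$. Fix $t$ with $\pi_t=k$. Let $\mathcal I=\{I_1,\dots,I_t\}$ and $\tau=W(I_t)$. Cubes in $\mathcal I$ have weight at least $\tau$, and all other cubes have weight at most $\tau$.

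\emph{The profile.} Go through $\mathcal I$ in nondecreasing order of diameter. Keep a cube if its ball is disjoint from the balls of the cubes kept so far, and call the resulting family $\mathcal G$. Then $|\mathcal G|\le k$, and
\begin{equation}\label{eq:greedy}
\text{every }I\in\mathcal I\text{ has some }I'\in\mathcal G\text{ with }\rho_{I'}\le\rho_I\text{ and }B_I\cap B_{I'}\ne\emptyset.
\end{equation}
A ball of radius $R$ meets at most $3^d$ pairwise disjoint balls of radius at least $R$. Indeed, each of them contains a ball of radius $R$ that lies inside the concentric ball of radius $3R$. With~\eqref{eq:greedy}, this gives $|\mathcal G|\ge k/3^d$.

Distribute the merchants as evenly as possible over the offers $(x_I,\rho_I)$, $I\in\mathcal G$. Since $2k\le m\le3k$, each offer is made by between $2$ and $3^{d+1}$ merchants.

\emph{Payoffs.} Let $I\in\mathcal G$, and take a consumer with $z\in I$ and $w\ge3\rho_I$. Her price plus travel cost at $x_I$ is at most $3\rho_I/2$. Every other occupied location is outside $B_I$, and so is farther than $5\rho_I/2$ from her. She therefore buys at $x_I$. It follows that each merchant earns at least $\tau/3^{d+1}$.

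\emph{Deviations.} Suppose a merchant deviates to $(x,p)$ with $p>0$. All the original offers remain available. For an integer $a\ge0$, consider the deviator's buyers whose total cost $D=p+\|z-x\|$ lies in $[2^ap,2^{a+1}p)$. Let $\rho$ be the dyadic diameter with $8\rho\le2^ap<16\rho$.

Take such a buyer, and let $I$ be the cube of diameter $\rho$ that contains her. If $I\in\mathcal I$, then~\eqref{eq:greedy} gives her an offer of total cost at most $\rho/2+6\rho+\rho<D$, a contradiction. So $W(I)\le\tau$. These buyers have $w\ge D\ge3\rho$, and hence their mass in $I$ is at most $\tau/\rho$.

All of them lie within distance $32\rho$ of $x$, and so occupy at most $C_d=(66\sqrt d)^d$ cubes of diameter $\rho$. The deviator therefore earns at most
\[
\sum_{a\ge0}p\cdot C_d\cdot\frac{16\tau}{2^ap}=32C_d\tau .
\]
The theorem follows with $\alpha_d=32\cdot3^{d+1}C_d$.
\end{proof}

\section{Approximate Equilibria in a Variant with Fixed Locations}

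So far, every merchant could use every location. We now tie each merchant to a different location, so that it chooses only a price. With arbitrary values, the factor then becomes polynomial in the number of locations.

\begin{theorem}\label{thm:tied}
For every integer $\alpha\ge1$, there is a market with $m=9\alpha^4+1$ merchants, each tied to its own location, that has no $\alpha$-equilibrium. This holds without a fallback. It also holds when merchants may stay out for a payoff $1/N$, for some $N$ with $\log N=O(\alpha^4\log(2\alpha))$.
\end{theorem}

\begin{proof}
Number the merchants and their locations $0,1,\dots,b$, where $b=9\alpha^4$. Let $R=100\alpha^6$, and let $r_i=R^{-i}$ for $0\le i\le b+2$. We postpone normalising the mass of consumers, and allow any fallback payoff of at most $1$.

A \emph{group} $(Z,i,e)$ is a mass $e/r_i$ of consumers who have value $r_i$ at the locations in $Z$, and value $-1$ elsewhere. We call $i$ its level and $e$ its worth. The market consists of the group $(\{0\},0,7\alpha^3)$ and, for each $k\in\{1,\dots,b\}$, the groups
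\[
(\{0,k\},\,k,\,5\alpha^2),\qquad(\{0,k\},\,b+1,\,1),\qquad(\{k\},\,b+2,\,3\alpha).
\]
The total worth is less than $R$.

A price is at level $i\le b+1$ if it lies in $(r_{i+1},r_i]$, and at level $b+2$ if it is at most $r_{b+2}$. A merchant at level $i$ sells nothing to groups of level greater than $i$. From groups of level less than $i$ it collects at most a $1/R$ fraction of their worth. Its payoff is thus at most $1$ plus the worth of its own groups at level $i$. A merchant who charges more than $r_0$, or stays out, receives at most $1$.

Suppose there is an $\alpha$-equilibrium. Merchant $0$ can secure $7\alpha^3$, so it earns at least $7\alpha^2>5\alpha^2+1$. Its level must then be $0$ or $b+1$.

\medskip\noindent\textbf{Case I: merchant $0$ is at level $0$.} Each merchant $k\ge1$ can earn $5\alpha^2$ at price $r_k$. So it earns at least $5\alpha>3\alpha+1$, which is possible only at level $k$. In particular, its price exceeds $r_{b+1}$. Merchant $0$ can then earn at least $b=9\alpha^4$ at price $r_{b+1}$. This is more than $\alpha$ times its payoff, which is at most $7\alpha^3+1$.

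\medskip\noindent\textbf{Case II: merchant $0$ is at level $b+1$.} At a price above $r_{b+1}$, a merchant $k\ge1$ sells nothing. At level $b+1$ it earns at most $2$. It can secure $3\alpha$, so it must earn at least $3$, and is therefore at level $b+2$. Thus every merchant $k\ge1$ undercuts merchant $0$, who sells only to the group of level $0$ and earns at most $1<7\alpha^2$.

\medskip
Both cases give a contradiction. The total mass of consumers is at most $R^{b+3}$. Normalising it to $1$ turns a fallback payoff of $1$ into $1/N$ with $N\le R^{b+3}$.
\end{proof}

\section{Conclusion}

When merchants are free to enter and to choose both location and price, a pure equilibrium exists up to a doubly logarithmic factor, for any distribution of bounded values over finitely many locations. The ability to copy a rival is what destroys exact equilibria, but Theorem~\ref{thm:tied} shows that markets without it can be far less stable.

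Three questions remain. First, our lower bound under free entry is only $2$, so an absolute constant may be achievable. Second, for a prescribed number of merchants our upper bound is limited to Euclidean space with linear costs, and it grows quickly with the dimension. We do not know whether a bound like that of Theorem~\ref{thm:main} holds for every $m$ in arbitrary spaces. Third, our proofs use prices in an essential way: a price cut turns demand into surplus, and a price rise lets a merchant survive on few customers. They give no bound for the Hotelling--Downs model without prices, and it would be interesting to know whether a doubly logarithmic bound holds there as well.

\end{document}
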